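# LIMITS OF FAIRNESS-AWARE SAMPLING: THE WORST-CASE COST OF BALANCING GRADIENT VARIANCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Differential privacy (DP) can harm some groups more than others. The recent FDPG framework responds by resampling groups to balance their gradient variances. We study how efficiently any algorithm can do this, for smooth and strongly convex losses in unrestricted dimension. Suppose there are $K$ groups of equal size, each may be oversampled by a factor of at most $\Lambda\ge2$, and the tolerance $\alpha$ is small. A balanced weighting always exists. Yet for $K\ge\Lambda/\alpha^2$, finding one takes $\Lambda^{\Theta(1/\alpha^2)}$ passes over the data in the worst case, even without privacy. With no limit on oversampling and $K\ge e^{1/\alpha^2}$, it takes $K^{\Theta(1/\alpha^2)}$ passes. In that regime, $\Theta(\log K/(\alpha^3\epsilon))$ records per group are necessary and sufficient under pure $\epsilon$-DP with $\epsilon\le1$. In contrast, group *losses* can be balanced in $O(\alpha^{-2}\log(1/\alpha))$ passes, or privately with $O(\log K/(\alpha^2\epsilon))$ records per group.

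## 1 INTRODUCTION

Training with noisy gradients (Abadi et al., 2016) protects individual records, but the resulting loss of accuracy falls unevenly across groups (Bagdasaryan et al., 2019). The Fair Differential Privacy Gradient (FDPG) framework (Anonymous, n.d.) attributes this to unequal gradient variance. After each epoch it raises the sampling probability of groups with large gradients. Its privacy guarantee depends on the largest sampling probability $p^*$, so it also tries to keep that probability small.

The update resembles those of worst-group optimization, with a gradient statistic in place of the loss. No convergence guarantee is given for it, which leaves three questions.

*Can some better update always balance gradient variance quickly? How does the answer depend on the permitted oversampling? How much data does private balancing need?*

Our contributions concern smooth, strongly convex losses, equal group sizes and small tolerance $\alpha$.

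- With oversampling at most $\Lambda\ge2$ and $K\ge\Lambda/\alpha^2$ groups, we prove that every randomized algorithm needs $\Lambda^{\Omega(1/\alpha^2)}$ passes in the worst case. This holds even if some permitted weighting makes all variances exactly equal.
- Without a limit on oversampling, we prove a bound exponential in $1/\alpha$ for $K\ge\alpha^{-8}$, and the bound $K^{\Omega(1/\alpha^2)}$ for $K\ge e^{1/\alpha^2}$. Many groups arise with multiple protected attributes, since $m$ binary attributes define $2^m$ groups.
- In the last regime, we prove that pure DP with $\epsilon\le1$ needs $\Omega(\log K/(\alpha^3\epsilon))$ records per group. This exceeds what loss balancing needs by a factor $\Omega(1/\alpha)$.
- We match the two exponents of order $1/\alpha^2$ and the private group size up to constants, by adapting known algorithms.

## 2 RELATED WORK

**DP Gradients and Fairness:** Tran et al. (2021), Xu et al. (2021) and Esipova et al. (2023) relate disparate impact to gradient norms and clipping. Reweighting by group loss (Sagawa et al., 2020) has private versions with convergence guarantees for convex losses (Zhou & Bassily, 2024; Cairney-Leeming et al., 2026). Those guarantees rely on the model and the weights playing a zero-sum game. That structure is lost when the weights follow gradient statistics, as in FDPG or GradNorm (Chen et al., 2018). We know of no earlier lower bound for balancing such statistics.

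**Fixed Points and Equilibria:** Hirsch et al. (1989) proved exponential query bounds for fixed points, using a hidden path with forward flow at its center and backward flow around it. Rubinstein (2016) combined this idea with codes. Attias et al. (2025) and Bernasconi et al. (2026) give exponential bounds for variational inequalities and min-max optimization. Anagnostides et al. (2026) prove PPAD-hardness for retraining on data that reacts to the model.

We borrow the two-way flow and the use of codes. However, our problem has a dimension-free upper bound, and these results do not determine its exponent. The classical flow pulls each coordinate back toward the path. Here a weight of order $\alpha^2$ changes a variance by only $O(\alpha^2)$, far below the tolerance. We therefore build a flow between whole faces of the simplex. Our upper bound on passes follows the sampling method of Daskalakis & Papadimitriou (2009) and Barman (2015).

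## 3 PRELIMINARY

Let $\|\cdot\|$ be the $\ell_2$ norm, or the operator norm for matrices. A dataset has $K\ge2$ groups $D_1,\dots,D_K$, each with the same even number $n_0$ of records. A record $\xi$ is identified with its loss $f_\xi:\mathbb R^d\to\mathbb R$. Let $f_k$ be the mean loss of group $k$ and $f$ the mean loss of the dataset. For group probabilities $q$, put $f_q=\sum_kq_kf_k$ and $\mathbf x(q)=\arg\min f_q$.

**Definition 1 (Regular Dataset)** A dataset is *regular* if every $f_\xi$ is $C^2$, with $\frac12I\preceq\nabla^2f_\xi\preceq2I$, $|f_\xi(0)|\le1$ and $\|\nabla f_\xi(0)\|\le1$.

**Definition 2 (Gradient Variance)** The gradient variance of group $k$ is
$$\mathrm{Var}_k(\mathbf x)=\frac1{n_0}\sum_{\xi\in D_k}\|\nabla f_\xi(\mathbf x)-\nabla f(\mathbf x)\|^2 .$$

For $2\le\Lambda\le K$, let $Q_\Lambda$ be the set of probability vectors with all $q_k\le\Lambda/K$. Thus $p^*$ is at most $\Lambda$ times the uniform sampling rate, and $\Lambda=K$ imposes no limit.

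**Definition 3 (Balanced Weighting)** For $V\in\mathbb R^K$, let
$$\mathrm{Imb}(q,V)=\max_{q'\in Q_\Lambda}\langle q'-q,V\rangle .$$
A weighting $q\in Q_\Lambda$ is *$\alpha$-balanced* if $\mathrm{Imb}(q,V)\le\alpha$ for $V_k=\mathrm{Var}_k(\mathbf x(q))$. It is *$\alpha$-loss-balanced* if this holds for $V_k=f_k(\mathbf x(q))$.

For $\Lambda=K$, the $0$-balanced weightings are the rest points of the update
$$q_k\leftarrow q_k\exp\big(\eta_q\mathrm{Var}_k(\mathbf x(q))\big)/Z\tag{1}$$
at which no unsampled group has a larger variance. Here $Z$ normalizes. Eq. 1 is FDPG's exponentiated update, with exact variances and exact training. Any $q\in Q_\Lambda$ that brings all variances within $\alpha$ of each other is $\alpha$-balanced.

In one *pass*, an algorithm chooses any $\mathbf x$ and receives $f_\xi(\mathbf x)$ and $\nabla f_\xi(\mathbf x)$ for every record. An iteration of FDPG uses at most one pass.

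**Definition 4 (Differential Privacy (Dwork et al., 2006))** An algorithm $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr(\mathcal M(D)\in O)\le e^\epsilon\Pr(\mathcal M(D')\in O)+\delta$ for all events $O$ and all neighboring regular datasets. As in Zhou & Bassily (2024), neighbors differ by replacing one record within a group.

## 4 HARDNESS OF BALANCING GRADIENT VARIANCE

### 4.1 AN EXAMPLE WITH THREE GROUPS

Eq. 1 can already fail for least squares. Index three groups and three coordinates by $\mathbb Z_3$. For each $j$, give group $k$ the losses $\frac12(x_j-a_{kj})^2$ and $2(x_j-b_{kj})^2$, where
$$b_{kk}=-\tfrac5{72},\qquad b_{k,k\pm1}=\pm\tfrac14,\qquad a_{kj}=5\cdot\mathbf 1\{j=k\}-4b_{kj}.$$
Then $\nabla f_k=\frac56(\mathbf x-e_k)$, so $\mathbf x(q)=q$. Expanding the squares gives $\mathrm{Var}_k=q_{k-1}-q_{k+1}$, plus a term common to all groups, which we drop.

These values sum to zero and have $q$-average zero. Hence Eq. 1 multiplies $q_1q_2q_3$ by $Z^{-3}$, and $Z\ge1$ by Jensen's inequality. From any non-uniform start, and for any step sizes, the iterates stay bounded away from the uniform weighting, which is the only $0$-balanced one. This is the known behavior of multiplicative weights in rock-paper-scissors (Bailey & Piliouras, 2018).

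This example defeats one update rule. The next two theorems apply to all algorithms.

### 4.2 THEORETICAL ANALYSIS OF THE NUMBER OF PASSES

Below, $c$, $C$ and $\alpha_0$ are positive absolute constants.

**Theorem 1 (Pass Lower Bound)** *Let $\alpha\le\alpha_0$. Suppose a randomized algorithm makes at most $T$ passes and, on every regular dataset with $K$ groups, returns an $\alpha$-balanced $q\in Q_\Lambda$ with probability at least $2/3$.*

*(a) If $\Lambda\ge2$ and $K\ge\Lambda/\alpha^2$, then $T\ge\Lambda^{c/\alpha^2}$.*

*(b) If $\Lambda=K\ge\alpha^{-8}$, then $T\ge K^{c\min\{1/\alpha^2,\ \sqrt{\log K}/\alpha\}}$.*

*Both bounds hold even under the promise that $d\le K$ and that some $q\in Q_\Lambda$ makes all the $\mathrm{Var}_k(\mathbf x(q))$ equal.*

The proof is in Appendices A.1–A.3. It hides a long sequence of sets of groups. Concentrating weight on one set raises the variance of the next, and balance is possible only near the end. With high probability, each pass reveals only a few more sets.

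**Remark 1** Taking $\Lambda=2$ and $\alpha=\sqrt{2/K}$ gives $2^{\Omega(K)}$ passes. For $K=2^m$, this is doubly exponential in the number of protected attributes.

**Remark 2** FDPG uses gradient norms as a cheaper proxy for variance. Theorem 1 also holds with each group's mean gradient norm in place of its variance (Appendix A.3).

### 4.3 THEORETICAL ANALYSIS OF THE PRIVATE GROUP SIZE

**Theorem 2 (Group Size Lower Bound)** *Let $\alpha\le\alpha_0$, $\Lambda=K\ge e^{1/\alpha^2}$, $0<\epsilon\le1$ and $0\le\delta\le\epsilon K^{-1/\alpha^2}$. Suppose an $(\epsilon,\delta)$-DP algorithm returns an $\alpha$-balanced weighting with probability at least $2/3$ on every regular dataset with $K$ groups of size $n_0$. Then, however many passes it makes,*
$$n_0\ge\frac{c\log K}{\alpha^3\epsilon}.$$

The proof is in Appendix A.4.

**Remark 3** In the hard instance, an $O(\alpha)$ fraction of one group's records decides where the sequence ends. Every balanced weighting then discloses $\Omega(\alpha^{-2}\log K)$ bits about those records.

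## 5 ATTAINING THE BOUNDS

### 5.1 SAMPLING MECHANISM

Algorithm 1 (Appendix B) trains on random tuples of $O(1/\alpha^2)$ groups. At each resulting model, it solves a convex feasibility problem for the weights.

**Theorem 3 (Pass Upper Bounds)** *Let $\alpha\le1/2$ and $2\le\Lambda\le K$. Every regular dataset has a $0$-balanced weighting. Without a privacy constraint:*

*(a) Algorithm 1 returns an $\alpha$-balanced weighting in $\Lambda^{O(1/\alpha^2)}$ passes, with probability at least $2/3$.*

*(b) An $\alpha$-loss-balanced weighting can be found in $O(\alpha^{-2}\log(1/\alpha))$ passes.*

### 5.2 PRIVACY ANALYSIS

**Theorem 4 (Group Size Upper Bounds)** *Let $\alpha\le1/2$ and $\Lambda=K$. On regular datasets, there are $(\epsilon,0)$-DP algorithms that return, with probability at least $2/3$:*

*(a) an $\alpha$-balanced weighting, if $n_0\ge C\log K/(\alpha^3\epsilon)$;*

*(b) an $\alpha$-loss-balanced weighting, if $n_0\ge C\log K/(\alpha^2\epsilon)$.*

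Both theorems are proved in Appendix A.5.

## 6 CONCLUSION

With many groups, replacing loss by gradient variance as the sampling signal has an exponential worst-case cost in passes. With sufficiently many groups, it also has a polynomial cost in data under pure DP. No change of update rule removes these costs.

The bounds are asymptotic and do not contradict FDPG's experiments with few groups. They concern a single weighting, judged at the exact reweighted optimum. They do not cover mixtures of models, which are easier in related problems (Farina & Perdomo, 2026). Two cases remain open: the exact exponent for $\Lambda=K<e^{1/\alpha^2}$, and the optimal group size for larger $\delta$.

## A THEORETICAL RESULTS

### A.1 THE HIDDEN PATH

Fix $\eta=10^{-4}$ and $M_0=\lceil(324e/\eta)^2\rceil$. For an integer $M\ge M_0$ and a large integer $s$, put
$$p_0=M^{-\eta s/2},\qquad L=\lfloor p_0^{-1/2}/5\rfloor-3 .$$
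Then $(L+3)^2p_0\le1/25$ and $L=M^{\Omega(s)}$.

A *cell* is an element of $[s]\times[M]\times\mathbb Z_7$, and its first coordinate is its *block*. For $1\le i\le L+3$, let
$$S_i=\{(j,\,w_{ij},\,i\bmod7):j\in[s]\},$$
where the $w_{ij}$ are independent and uniform in $[M]$. Any seven consecutive sets are pairwise disjoint. The path $(S_i)$ is *good* if $|S_i\cap S_{i'}|\le\eta s$ for all $i\ne i'$. For a real vector $u$ indexed by cells, let $a_i=a_i(u)=\sum_{z\in S_i}u_z$.

**Lemma 1** *The path is good with probability at least $24/25$. If $\|u\|\le3/\sqrt s$, then:*

*(i) for fixed $u$, $\Pr(a_i\ge1/3)\le p_0$ for each $i$;*

*(ii) on a good path, at most $82$ indices have $a_i\ge1/3$.*

*Proof.* Let $Y$ be a fixed set of at most $324s$ cells. Then $|Y\cap S_i|$ is a sum of independent indicators with mean at most $324s/M$. The Chernoff bound gives
$$\Pr(|Y\cap S_i|\ge\eta s)\le\big(324e/(\eta M)\big)^{\eta s}\le p_0 .$$
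Taking $Y=S_{i'}$ and a union bound proves the first claim.

For (i), take $Y=\{z:u_z>1/(6s)\}$, which has at most $324s$ elements. Since $a_i\le\frac16+3\sqrt{|Y\cap S_i|/s}$, the event $a_i\ge1/3$ forces $|Y\cap S_i|\ge s/324\ge\eta s$.

For (ii), suppose $N$ indices qualify. Cauchy-Schwarz against the sum of their indicator vectors gives $N/3\le3\sqrt{N+\eta N^2}$, so $N\le82$. ∎

A *state* is a pair $(t,u)$, where $t\in\mathbb R$ is called the *home mass*. Put $a_0=t$. Fix three smooth functions:

- $\rho$ is nondecreasing and $20$-Lipschitz, with $\rho=0$ on $(-\infty,0.7]$ and $\rho=1$ on $[0.8,\infty)$.
- $\phi$ takes values in $[-1,1]$, with $\phi=1$ on $(-\infty,0.05]$ and $\phi=-1$ on $[0.1,\infty)$.
- $\chi_0$ takes values in $[0,1]$, with $\chi_0=1$ on $(-\infty,4]$ and $\chi_0=0$ on $[9,\infty)$. Write $\chi(u)=\chi_0(s\|u\|^2)$.

For $0\le i\le L$, *edge* $i$ has mass $a_i+a_{i+1}$ and activation $E_i=\chi(u)\rho(a_i+a_{i+1})$. It is *active* if $E_i>0$. Put $E=\sum_iE_i$, and define the payoffs
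$$U_{\rm home}=10,\qquad U_z=\sum_{i=0}^LE_i\sum_{j=\max(1,i-2)}^{i+3}\mathbf 1\{z\in S_j\}\Big(25-\big(j-i-\tfrac12-\phi(t)\big)^2\Big).\tag{2}$$
The payoffs favor moving forward when $t$ is small and backward when $t$ is large. Each edge contributes at most one term to $U_z$, so $0\le U_z\le25E$.

Each $E_i$ has gradient $O(\sqrt s)$ and Hessian $O(s)$. On a good path, Lemma 1(ii) shows that all but $O(1)$ of the $E_i$ vanish near any given state. Hence every payoff $U$ satisfies
$$0\le U\le\bar U,\qquad\|\nabla U\|\le\bar U\sqrt s,\qquad\|\nabla^2U\|\le\bar Us\tag{3}$$
everywhere, for an absolute constant $\bar U$.

A state is *admissible* if $t\ge0$, $u\ge0$, $\|u\|\le2/\sqrt s$ and $t+\sum_zu_z\in[0.99,1.01]$. With $U^*$ the largest payoff, the *gap* of the state is
$$\Gamma=t(U^*-U_{\rm home})+\sum_zu_z(U^*-U_z).$$

**Lemma 2** *On a good path, at an admissible state:*

*(i) at most two edges are active, and if there are two they are consecutive;*

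*(ii) for some $j$, every cell of $S_j$ attains $\max_zU_z$;*

*(iii) if no edge of index at least $L-1$ is active, then $\Gamma>\eta$.*

*Proof.* (i) Two distinct sets share $u$-mass at most $\sqrt{\eta s}\,\|u\|\le0.02$. So two edges with no common endpoint have total mass at most $1.01+0.08<1.4$, and cannot both be active.

(ii) The case $E=0$ is trivial. Otherwise define
$$\theta=E^{-1}\sum_iE_i\big(i+\tfrac12\big),\qquad\theta^+=\max\{1,\theta+\phi(t)\},$$
and let $j^*$ be an integer nearest to $\theta^+$.

The indices $j$ paid by active edges in Eq. 2 form an interval $I$ of at most seven integers, so their sets are disjoint. For $j\in I$, all cells of $S_j$ therefore have one payoff $P_j$. All other cells have payoff $0$. For $j\in I$,
$$P_j\le\sum_iE_i\Big(25-\big(j-i-\tfrac12-\phi\big)^2\Big)=E\big(25-\varsigma-(j-\theta-\phi)^2\big),\tag{4}$$
where $\varsigma\in[0,\frac14]$ is the weighted variance of the active indices. The inequality holds because any term missing from Eq. 2 is nonnegative, as $4.5^2<25$.

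We have $|j^*-\theta|\le3/2$. So every active edge pays $j^*$, and Eq. 4 is an equality at $j^*$. Also, $j^*$ maximizes the right side over $j\ge1$. This proves (ii).

We record two more consequences. Since $|j^*-\theta-\phi|\le3/2$, we have $P_{j^*}\ge22E$. Next, let $J=\{j:|j-\theta^+|<3/4\}$. It consists of one or two consecutive elements of $I$ and contains $j^*$. By Eq. 4, every cell outside $\bigcup_{j\in J}S_j$ has payoff at most $P_{j^*}-E/4$.

(iii) Suppose $\Gamma\le\eta$. Three facts follow.

1. *$E\ge1/3$.* Otherwise every cell has payoff below $9$, so $\sum_zu_z\le\eta$. Then $t\ge0.8$ and $E_0=1$, a contradiction.
2. *The cells outside $\bigcup_{j\in J}S_j$ have mass at most $12\eta$.* Their payoffs are at least $E/4\ge1/12$ below $U^*$.
3. *If $E\ge1$, then $t\le\eta$.* In this case $U^*\ge22$.

*Case $t\le0.1$.* Let $j=\min J$. Edge $j$ exists, because $j\le\theta+3/2\le L$. By Fact 2 its mass is at least $0.89-12\eta$, so $E_j=1$. By Fact 3, $\phi(t)=1$. Hence $\theta^+=\theta+1$ and $j>\theta+1/4$. But any other active edge has index at least $j-1$ and activation at most $1$, so $\theta\ge j$. This is a contradiction.

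*Case $t>0.1$.* Now $\phi(t)=-1$. Let $j=\max J$. If $j=1$, Fact 2 gives $E_0=1$, contradicting Fact 3. So $j\ge2$. Then $\theta^+>1$, so $\theta^+=\theta-1$ and $\theta>j+1/4$.

An active edge of index above $j$ would have both endpoints in $I\setminus J$. Its mass would be at most $12\eta$, which is impossible. Since $\theta>j+1/4$, edge $j$ must be active, and only edge $j-1$ can accompany it. Now $j+1\in I\setminus J$, so $a_{j+1}\le12\eta$ and $E_j-E_{j-1}\le240\eta$. Therefore
$$\theta=j+\frac{E_j-E_{j-1}}{2E}\le j+360\eta<j+\tfrac14,$$
again a contradiction. ∎

### A.2 REALIZING PAYOFFS AS GRADIENT VARIANCES

**Lemma 3** *For every $A\ge1$ there is $\nu>0$ with the following property. Let $0<\lambda\le1$, and give each group $k$:*

- *centers $\mu_{k,1},\dots,\mu_{k,n_0/2}\in\mathbb R^{d'}$ of norm at most $A$, with mean $\mu_k$;*
- *a $C^2$ function $R_k:\mathbb R^{d'}\to[0,A\lambda]$ with $\|\nabla R_k\|\le A$ and $\|\nabla^2R_k\|\le A/\lambda$;*
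- *an affine function $H_k$ with $|H_k(0)|\le A$ and $\|\nabla H_k\|\le A$.*

*Then there is a regular dataset in dimension $d'+2$ such that, for every $q$ and $\omega=\sum_kq_k\mu_k$,*
$$\mathrm{Var}_k(\mathbf x(q))=\nu^2\big(\mathrm{const}+R_k(\omega)+H_k(\omega)\big).$$

*Proof.* Let $\bar\mu$ be the mean of all centers. Let $c_k\le4A^2$ be the mean of $\|\mu_{k,i}-\bar\mu\|^2$ over $i$. Fix a smooth function $\Psi$ that is the identity on $[-6A^2,6A^2]$, satisfies $|\Psi|\le7A^2$, and has bounded first and second derivatives.

For $B\ge4A$, put $G(z)=\sqrt{B^2+z}-B$. On $|z|\le7A^2$ we have $|G(z)|\le|z|/B$ and $|G'|,|G''|\le1/B$. For $(w,y_1,y_2)\in\mathbb R^{d'+2}$, define
$$h_k=B(y_1+y_2)+\lambda\sin(y_1/\lambda)\,G(R_k(w))+\sin(y_2)\,G\big(\Psi(H_k(w)-c_k)\big).$$
The hypotheses bound every block of $\nabla^2h_k$ by $O_A(1/B)$, uniformly in $\lambda$ and $d'$. Choose $B=B(A)$ so that $\|\nabla^2h_k\|\le1/2$.

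Each center gives two records, with losses
$$\tfrac12\|w-\mu_{k,i}\|^2+\tfrac12(y_1^2+y_2^2)\pm h_k .\tag{5}$$
The terms $\pm h_k$ cancel in each group loss, so the $q$-weighted minimizer is $(\omega,0,0)$. At that point $|H_k(\omega)-c_k|\le6A^2$, and a record's gradient minus the dataset's gradient equals
$$\Big(\bar\mu-\mu_{k,i},\ \pm\sqrt{B^2+R_k(\omega)},\ \pm\sqrt{B^2+H_k(\omega)-c_k}\Big).$$
Its mean squared norm over the group is $2B^2+R_k(\omega)+H_k(\omega)$.

Finally, replace each loss $F$ by $\nu^2F(\cdot/\nu)$, with $\nu=1/(2B)$. This preserves the Hessian bounds, gives the bounds at $0$ in Definition 1, and multiplies the variances by $\nu^2$. ∎

### A.3 PROOF OF THEOREM 1

We give one construction for each part. In both, all centers within a group coincide, and $\omega$ contains a state $(t,u)$. On a good path, Eq. 3 and $\lambda\le1/\sqrt s$ give the hypotheses of Lemma 3 with an absolute constant $A$. So $\nu$ is absolute too. After $\nu$ we choose a small constant $c_1$, and then $\alpha_0$.

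For each construction we prove the following.

> **(★)** On a good path, if $q$ is $\alpha$-balanced and $E_L=0$ at its state, then that state is admissible and $\Gamma\le\eta$.

**Construction for (a).** Put
$$\zeta=\frac1{48M_0},\quad M=\lfloor M_0\Lambda\rfloor,\quad s=\Big\lfloor\frac{c_1}{\alpha^2}\Big\rfloor,\quad\lambda=\frac1{\sqrt s},\quad\kappa=\frac\Lambda K .$$
Since $\kappa\le\alpha^2$, a small $c_1$ ensures $\kappa\le\zeta\eta/s$ and $\alpha/(\nu^2\lambda)\le\zeta\eta$. Let $g=\lceil2\zeta/(s\kappa)\rceil$, so that $2\zeta/s\le g\kappa\le3\zeta/s$. There are three kinds of groups.

- There are $\lfloor(1-\zeta)/\kappa\rfloor\le K/2$ *anchor* groups, with center $0$ and payoff $\bar U+1$.
- Each cell $z$ has $g$ groups, with center $e_z/\zeta$ and payoff $U_z$.
- The rest are *home* groups, with center $e_t/\zeta$ and payoff $U_{\rm home}$.

There are at least $sg$ home groups, because $(7M+1)sg\le24M\zeta/\kappa\le K/2$. Writing $U_k$ for the payoff of group $k$, set $R_k=\lambda(1-E_L)U_k$ and $H_k=0$.

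To prove (★), fix the payoffs at the state of $q$. Balance means that no move within $Q_\Lambda$ raises the average payoff by more than $\zeta\eta$.

Moving weight from other groups into unused anchor capacity gains at least the weight moved. So the non-anchor weight lies between $\zeta$ and $\zeta+\kappa+\zeta\eta$, and $t+\sum_zu_z\in[1,1+2\eta]$. The cap gives $u_z\le3/s$, and hence $\|u\|\le2/\sqrt s$. The state is admissible.

By Lemma 2(ii), $U^*$ is attained by all home groups or by all groups of some $S_j$. Either family can hold weight $2\zeta$. Moving all non-anchor weight there gains $\zeta\Gamma$, so $\Gamma\le\eta$.

For the promise, fill the anchors and spread the remaining weight evenly over the groups of $S_L$. Then $E_L=1$, so all variances are equal.

**Construction for (b).** Without a cap, the variances themselves must force the weight to spread out. We use a Euclidean version of the testing game of Althöfer (1994). Put
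$$s=\Big\lfloor c_1\min\Big\{\frac1{\alpha^2},\frac{\sqrt{\log K}}\alpha\Big\}\Big\rfloor,\qquad b=\min\Big\{s,\Big\lfloor\frac{\log_5K}8\Big\rfloor\Big\},$$
$$M=\lfloor K^{1/8}\rfloor,\qquad\lambda=\frac{\sqrt b}{1000(\bar U+1)s}.$$
For either value of $b$, a small $c_1$ ensures $\alpha':=\alpha/\nu^2\le\lambda\eta/2$.

Split $[s]$ into at most $2s/b$ nonempty parts of size at most $b$. On each part, take a $\frac12$-net of the unit sphere with at most $5^b$ points. Add their negatives, and project all these vectors onto the hyperplane of $\mathbb R^s$ with coordinate sum zero. The resulting symmetric set $\mathcal T$ has at most $2s5^b$ elements, each of norm at most $1$.

For $m\in\mathbb R^s$, let $m^\circ$ be its projection onto that hyperplane. On some part, $m^\circ$ has norm at least $\sqrt{b/(2s)}\,\|m^\circ\|$. Hence
$$\max_{\tau\in\mathcal T}\langle\tau,m\rangle\ge\sqrt{b/(8s)}\,\|m^\circ\|.\tag{6}$$

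Use coordinates $\omega=(t,u,m,\bar\tau,r)$, with $m,\bar\tau\in\mathbb R^s$ and $r\in\mathbb R$. The groups are as follows.

| Group | Center | $R_k$ | $H_k$ |
|---|---|---|---|
| one anchor | $(0,0,0,0,1)$ | $0$ | $\frac12-r$ |
| $(z,\tau)$, for $z$ in block $j$ and $\tau\in\mathcal T$ | $(0,2e_z,e_j,\tau,0)$ | $\lambda(1-E_L)U_z$ | $\langle\tau,m\rangle-\bar\tau_j$ |
| all others (home) | $(2,0,0,0,0)$ | $\lambda(1-E_L)U_{\rm home}$ | $0$ |

Since $s\le K^{1/4}$, there are at most $14K^{3/4}\le K-2$ pairs $(z,\tau)$. At a weighting $q$, the anchor has weight $r$ and block $j$ has weight $m_j$. Moreover,
$$\sum_{z,\tau}q_{z,\tau}H_{z,\tau}=\langle\bar\tau,m\rangle-\langle m,\bar\tau\rangle=0.\tag{7}$$

To prove (★), let $P=\max_k(R_k+H_k)\ge0$. Balance says that the nonnegative terms $q_k(P-R_k-H_k)$ sum to at most $\alpha'$. The anchor's term gives $r\le\frac12+2\alpha'$. By Eq. 7, the other terms give
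$$\sum_{k\ne\text{anchor}}q_k(P-\lambda U_k)\le\alpha'.\tag{8}$$
Hence $P\le\lambda\bar U+3\alpha'\le\lambda(\bar U+1)\le0.001$. Since $\frac12-r\le P$, we get $|r-\frac12|\le0.001$.

Let $W=\max_\tau\langle\tau,m\rangle-\min_j\bar\tau_j$. Then $W\le P$, because all $R_k\ge0$. The coordinates of $\bar\tau$ sum to zero, so Eq. 6 gives $W\ge\sqrt{b/(8s)}\,\|m^\circ\|\ge0$. It follows that $\|m^\circ\|\le0.003/\sqrt s$.

As $\sum_jm_j\le0.501$, we get $\|m\|\le1/\sqrt s$ and $\|u\|\le2\|m\|\le2/\sqrt s$. Also $t+\sum_zu_z=2(1-r)$. So the state is admissible.

The set in Lemma 2(ii) has a cell in every block, including one that minimizes $\bar\tau_j$. Thus $P\ge\lambda\max_zU_z+W$. Also $P\ge\lambda U_{\rm home}$, so $P\ge\lambda U^*$. Eq. 8 now gives $\lambda\Gamma/2\le\alpha'$, which proves (★).

For the promise, give the anchor weight $\frac12$ and spread the rest evenly over $S_L\times\mathcal T$. Then every $R_k$ and $H_k$ vanishes. In both constructions, the dimension is at most $K$.

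**Few passes cannot reach the end.** We use the standard chain argument for randomized algorithms (e.g., Carmon et al., 2020). Suppose $4(T+1)\le L-1$. Draw a random path and fix the algorithm's seed.

Consider a modified run, in which pass $k$ is answered from the rescaled Eq. 5 with $E_i$ replaced by $0$ for all $i>4k$. The centers do not depend on the path, so this answer depends only on the query and $S_1,\dots,S_{4k+3}$. Regard $\mathbf x(q)$, for the output $q$, as query $T+1$.

Query $k$ is independent of the sets $S_i$ with $i\ge4k$. Call it *lucky* if its state, after undoing the rescaling, has $\|u\|\le3/\sqrt s$ and $a_i\ge1/3$ for some $i\ge4k$. By Lemma 1(i), the probability that some query is lucky is at most $(T+1)(L+3)p_0\le1/25$.

If query $k$ is not lucky, every $E_i$ with $i\ge4k$ vanishes in a neighborhood of it. So if no query is lucky, the modified and true runs agree by induction, and no edge of index at least $L-1$ is active at the output. On a good path, (★) and Lemma 2(iii) then show that the output is not $\alpha$-balanced.

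Averaging over seeds, the probability that the path is good and the algorithm succeeds is at most $1/25$. The path is good with probability at least $24/25$. So on some good path the success probability is at most $1/24$, a contradiction. Hence $T>(L-5)/4=M^{\Omega(s)}$, which gives (a) and (b). ∎

**Proof of Remark 2.** In Lemma 3, replace $c_k$ by the affine function $\|\mu_k\|^2-2\langle\mu_k,w\rangle$. At $\mathbf x(q)$, every record of group $k$ then has squared gradient norm $\nu^2(\|\omega\|^2+2B^2+R_k+H_k)$. The term $\|\omega\|^2$ is common to all groups, so the proof above applies to squared norms.

Filling groups in decreasing order of $V_k$ maximizes the weight of all upper level sets at once. Hence
$$\mathrm{Imb}(q,V)=\int\Big(\max_{q'\in Q_\Lambda}q'\{k:V_k>y\}-q\{k:V_k>y\}\Big)dy,$$
with a nonnegative integrand. The norms are at most $5$ (Appendix A.5). By a change of variables, squaring them multiplies the imbalance by at most $10$. ∎

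### A.4 PROOF OF THEOREM 2

Fix a good path and start from construction (b), where now $s=\lfloor c_1/\alpha^2\rfloor$. We make three changes.

First, remove the factors $1-E_L$.

Second, append to $\omega$ a vector $v$ indexed by cells, and use the home payoff
$$U_{\rm home}=10+25\sum_{i=1}^LE_i\sum_{j=1}^i\chi(v)\rho(a_j(v)).$$
By Lemma 1(ii), only $O(1)$ terms are nonzero near any point. So Eq. 3 still holds, and we take $\bar U$ large enough from the outset to cover this payoff.

Third, for $1\le\ell\le L-1$, define a dataset $D^{(\ell)}$ as follows. Let $N=\lceil n_0/(2\sqrt s)\rceil$. Give the first $N$ centers of the anchor the $v$-component $\frac{n_0}{Ns}\mathbf 1_{S_\ell}$, which has norm at most $2$. All other centers have $v$-component $0$. Apply Lemma 3.

The constants $c_k$ depend on $S_\ell$ only through $|S_\ell|=s$. So any two of these datasets differ in at most $2N$ records, all in the anchor group.

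Let $q$ be $\alpha$-balanced for $D^{(\ell)}$. The proof of (★) used only Eq. 3 and Lemma 2(ii), so it still applies. Thus the state is admissible, $|r-\frac12|\le0.001$, and the gap with the new home payoff is at most $\eta$.

We have $v=2r\mathbf 1_{S_\ell}/s$. As the path is good, $\chi(v)\rho(a_j(v))=\mathbf 1\{j=\ell\}$. Hence
$$U_{\rm home}=10+25\sum_{i\ge\ell}E_i .$$
This forces two things.

- Some edge $i\ge\ell$ is active. Otherwise the payoffs are those of Eq. 2, contradicting Lemma 2(iii).
- Some edge $i<\ell$ is active. Otherwise $U_{\rm home}=10+25E$ exceeds every cell's payoff by at least $10$. Then $t\ge0.8$, so edge $0$ is active after all.

By Lemma 2(i), the active edges are exactly $\ell-1$ and $\ell$. The map $q\mapsto(t,u)$ does not depend on $\ell$. So the sets $O_\ell$ of $\alpha$-balanced weightings of the $L-1$ datasets are disjoint.

We finish with a packing argument (Hardt & Talwar, 2010). Applying Definition 4 at most $2N$ times gives
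$$\Pr\big(\mathcal M(D^{(1)})\in O_\ell\big)\ge\tfrac23e^{-2N\epsilon}-\delta/\epsilon .$$
For some $\ell$, the left side is at most $1/(L-1)$. Also $\delta/\epsilon\le K^{-1/\alpha^2}\le1/(L-1)$. Hence
$$2N\epsilon\ge\log\frac{L-1}3=\Omega(s\log K).$$
Since $2N\le n_0/\sqrt s+2$ and $\epsilon\le1$, we get $n_0=\Omega(s^{3/2}\log K/\epsilon)$. ∎

### A.5 PROOFS OF THEOREMS 3 AND 4

**Elementary estimates.** Strong convexity gives $\|\mathbf x-\mathbf x(q)\|\le2\|\nabla f_q(\mathbf x)\|$. In particular, $\mathbf x(q)$ lies in the ball $\mathbb B$ of radius $2$ about $0$.

On $\mathbb B$ we have $|f_\xi|\le11$ and $\|\nabla f_\xi\|\le5$. The difference of two records' gradients is $\frac32$-Lipschitz and has norm at most $5$ there. So $\mathrm{Var}_k$ is $15$-Lipschitz on $\mathbb B$, and $\mathrm{Imb}(q,\mathrm{Var}(\mathbf x))$ is $30$-Lipschitz in $\mathbf x$. Projected gradient descent finds a point of $\mathbb B$ within distance $\beta$ of $\mathbf x(q)$ in $O(\log(1/\beta))$ passes.

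**Existence and sparse approximation.** By Brouwer's theorem, the continuous map $q\mapsto\mathrm{Proj}_{Q_\Lambda}(q+\mathrm{Var}(\mathbf x(q)))$ has a fixed point $q^*$, which is $0$-balanced. Put $\mathbf x^*=\mathbf x(q^*)$, $\beta=\alpha/150$ and $N=\lceil800/\beta^2\rceil$.

Let $\hat q$ be the empirical distribution of $N$ independent draws from $q^*$. Then $\mathbb E\|\nabla f_{\hat q}(\mathbf x^*)\|^2\le25/N$. By Markov's inequality, with probability at least $1/2$,
$$\|\mathbf x(\hat q)-\mathbf x^*\|\le\beta/2.\tag{9}$$

**Theorem 3(a).** Since $q^*_k\le\Lambda/K$, a tuple of $N$ *uniform* draws satisfies Eq. 9 with probability at least $\Lambda^{-N}/2$. So among $\lceil6\Lambda^N\rceil$ tuples, one satisfies it with probability at least $1-e^{-3}$. For that tuple, $\|\tilde{\mathbf x}-\mathbf x^*\|\le\beta$ in Algorithm 1, and $q^*$ passes the test.

Conversely, any $q$ that passes has $\|\mathbf x(q)-\tilde{\mathbf x}\|\le4\beta$. Its imbalance is therefore at most $30\beta+120\beta=\alpha$.

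**Theorem 3(b).** The function $\Phi(q)=\min f_q$ is concave and $C^1$, with gradient $(f_k(\mathbf x(q)))_k$, and $|\Phi|\le11$. At $\mathbf x(q)$, the gradient of $f_{q+\gamma(q'-q)}$ has norm at most $5\gamma$. Strong convexity gives
$$\Phi(q+\gamma(q'-q))\ge\Phi(q)+\gamma\langle q'-q,\nabla\Phi(q)\rangle-25\gamma^2.\tag{10}$$

Start from any $q\in Q_\Lambda$ and compute $\mathbf x(q)$ to accuracy $\alpha/40$. This determines every $\langle q'-q,\nabla\Phi(q)\rangle$ within $\alpha/4$. If the largest estimate is at most $3\alpha/4$, return $q$. Otherwise move toward its maximizer $q'$ with $\gamma=\alpha/100$, and repeat. By Eq. 10, each step raises $\Phi$ by at least $\alpha^2/400$, so there are $O(\alpha^{-2})$ steps.

**Theorem 4.** Replacing one record changes $\nabla f_q$ and $\nabla f$ by at most $5/n_0$ on $\mathbb B$. So it moves $\mathbf x(q)$ by at most $10/n_0$. At a fixed point of $\mathbb B$, it changes each $\mathrm{Var}_k$ by at most $75/n_0$ and each $f_k$ by at most $22/n_0$. Thus both imbalances of a fixed $q$ have sensitivity at most $\Delta=450/n_0$.

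The exponential mechanism (McSherry & Talwar, 2007) over a data-independent set $\mathcal R$ is $(\epsilon,0)$-DP. With probability at least $2/3$, its output has imbalance within $(2\Delta/\epsilon)\log(3|\mathcal R|)$ of the minimum over $\mathcal R$. It remains to find small sets $\mathcal R$ that always contain a weighting of imbalance at most $\alpha/2$.

For (a), take the at most $K^N$ empirical distributions of $N$-tuples. One of them satisfies Eq. 9 and is supported within the support of $q^*$, where $\mathrm{Var}_k(\mathbf x^*)$ is maximal. Its imbalance is at most $15\beta\le\alpha/2$. Here $\log|\mathcal R|=O(\alpha^{-2}\log K)$.

For (b), we use Theorem 2 of Jaggi (2013). For a convex $C^1$ function with curvature constant $C_f$ on a compact convex set, one of the first $N'\ge2$ Frank-Wolfe iterates, with step sizes $2/(i+2)$, has duality gap at most $\frac{27}4C_f/(N'+2)$.

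For $-\Phi$, Eq. 10 gives $C_f\le50$, and the duality gap is the loss imbalance. Take $N'=\lceil675/\alpha\rceil$ and start at a fixed vertex. Each iterate is determined by the sequence of vertices chosen so far. So all possible iterates form a data-independent set with $\log|\mathcal R|=O(\alpha^{-1}\log K)$. ∎

## B ALGORITHM

**Algorithm 1** Variance balancing by sampled models

**Input:** a regular dataset, tolerance $\alpha$, oversampling limit $\Lambda$

**Output:** a weighting $q\in Q_\Lambda$

1. Set $\beta=\alpha/150$ and $N=\lceil800/\beta^2\rceil$.
2. Repeat $\lceil6\Lambda^N\rceil$ times:
   - Draw $N$ groups independently and uniformly, and let $\hat q$ be their empirical distribution.
   - Compute $\tilde{\mathbf x}$ with $\|\tilde{\mathbf x}\|\le2$ and $\|\tilde{\mathbf x}-\mathbf x(\hat q)\|\le\beta/2$, and make one pass at $\tilde{\mathbf x}$.
   - If some $q\in Q_\Lambda$ satisfies $\|\sum_kq_k\nabla f_k(\tilde{\mathbf x})\|\le2\beta$ and $\mathrm{Imb}(q,\mathrm{Var}(\tilde{\mathbf x}))\le30\beta$, return it.
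3. Return the uniform weighting.
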